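# Many Interacting Copies Can Lower the Clustering Threshold of Random Hypergraph Bicoloring to the Percolation Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cavity method predicts that two ferromagnetically coupled copies of random $k$-uniform hypergraph bicoloring can cluster at a lower density than a single copy. We ask how low coupling can push this threshold when the number $y$ of copies is free. We prove that on Erdős–Rényi hypergraphs, for every $k\ge3$, the infimum over $y$ and over the coupling strength $\gamma$ is the percolation threshold $\alpha_p=1/(k(k-1))$. More precisely, for every sufficiently small $\gamma>0$ and all $y$ large enough in terms of $\gamma$, the clustering and condensation thresholds both lie between $\alpha_p$ and $(1+\gamma^{1/3})\alpha_p$. If positive couplings are instead drawn independently at each site from a law with a density, however narrow, they need not be small: replica symmetry then fails for all large $y$ at every bicolorable density above $\alpha_p$. Throughout, the size of the hypergraph tends to infinity at fixed $y$.

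## I. Introduction

The solutions of a random constraint satisfaction problem undergo several phase transitions as the density $\alpha$ of constraints grows [2]. At the clustering threshold $\alpha_d$, a variable becomes correlated with the set of all distant variables, which slows down local reversible dynamics [3]. At the condensation threshold $\alpha_c$, even two variables chosen at random stay correlated. For the bicoloring of $k$-uniform hypergraphs, $\alpha_d$ grows like $2^{k-1}\ln k/k$ [4]. Rigorous results on the thresholds of this problem include [5, 6].

These thresholds belong to a measure on the solutions, and they move when the measure is re-weighted [7, 8]. One way to re-weight is to couple $y$ copies of the instance. This favors solutions of high local entropy, with $y$ acting as an inverse temperature, and it improves algorithms in several learning and inference problems [9, 10].

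Angelini, Budzynski and Ricci-Tersenghi [1] found that coupling moves the clustering threshold of bicoloring in the unfavorable direction. For $k=5$, their cavity computation gives $\alpha_d=7.654$ at $y=2$, $\gamma=0.2$, against $9.465$ for one copy. They leave larger $y$ for future work.

Their finding raises a question: *how much of the unclustered phase survives every choice of $y$ and $\gamma$?* The densities below $\alpha_p=1/(k(k-1))$ survive trivially, since the hypergraph has no giant component there. We prove that coupling can bring the threshold arbitrarily close to this trivial bound. For $k=5$ it can be lowered from about $9.465$ towards $0.05$, and the coupling that does so can be arbitrarily weak.

The mechanism has two parts. First, around a vertex of very high degree the copies align with each other, however small $\gamma$ is. Second, these rare regions interact through the hypergraph with a strength proportional to $y$. This picture is that of Vojta's smeared phase transitions [11], derived heuristically for disordered magnets with one strongly correlated direction. Here that direction is the copy index. The main difficulty in proving it is that bicoloring is not ferromagnetic. Influences that meet in a clause can cancel or tie, and the disorder is discrete, so ties cannot be dismissed as events of probability zero.

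Section II defines the model, Section III states the results, and Section IV discusses their scope. The proofs are in the appendices and do not assume the validity of the cavity method.

## II. Set-up of the Problem

### A. Definition of the model

Fix $k\ge3$. In the hypergraph $G$ on $N$ vertices, each $k$-set is a clause independently with probability $\alpha N/\binom Nk$. This is the binomial version of the ensemble of [1]. Let $\omega$ be the indicator that $k$ spins are not all equal. We call $\alpha$ *bicolorable* if, with high probability (w.h.p.) as $N\to\infty$, some configuration satisfies all clauses.

Vertex $i$ carries a super-spin $X_i=(\sigma_i^1,\dots,\sigma_i^y)\in\{\pm1\}^y$, with magnetization $m(X_i)=y^{-1}\sum_s\sigma_i^s$. The measure of the interacting copies is

$$\mu(\underline X)\propto\prod_a\prod_{s=1}^y\omega(\underline\sigma^s_{\partial a})\prod_i\phi_i(X_i),\qquad \phi_i(X)=e^{\frac{\gamma_i}{2y}\sum_{s\ne t}\sigma^s\sigma^t}\propto e^{y\gamma_i m(X)^2/2}.\tag{1}$$

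The couplings $\gamma_i$ are independent of $G$ and i.i.d. with a law $\Gamma$ on $(0,\infty)$. The model of [1] is the *uniform* case $\gamma_i\equiv\gamma$.

### B. Clustering and condensation thresholds

Write $\mu_i$ and $\mu_{ij}$ for the marginals of (1), and $\underline X_{>\ell}$ for the super-spins at distance more than $\ell$ from vertex 1. Define

$$\Delta_N=\mathbb E\|\mu_{12}-\mu_1\otimes\mu_2\|_{TV},\qquad C_N(\ell)=\mathbb E\|\mu_1(\cdot\mid\underline X_{>\ell})-\mu_1\|_{TV}.$$

Here $\underline X\sim\mu$, and instances without solutions contribute zero. Replica symmetry means $\Delta_N\to0$. Following [2], set

$$\alpha_d=\inf\{\alpha:\lim_\ell\limsup_NC_N(\ell)>0\},\qquad\alpha_c=\inf\{\alpha:\limsup_N\Delta_N>0\}.$$

Two fixed vertices are far apart w.h.p., so $\Delta_N\le C_N(\ell)+o(1)$. Below $\alpha_p$ the size of the component of vertex 1 is bounded in probability. Therefore

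$$\alpha_p\le\alpha_d\le\alpha_c.\tag{2}$$

### C. Belief Propagation and its large $y$ limit

Call a law on $\{\pm1\}^y$ *admissible* if it is a mixture of i.i.d. laws whose mean is symmetrically distributed about zero. Admissible laws form a compact set. We have $\phi_i(X)\propto\mathbb E\,e^{g\sum_s\sigma^s}$ with $g\sim\mathcal N(0,\gamma_i/y)$, and the copies are i.i.d. given these Gaussian fields. Hence the normalized $\phi_i$ and the marginals $\mu_i$ are admissible.

The Belief Propagation equations are

$$\eta(X)\propto\phi(X)\prod_{b=1}^d\widehat\eta_b(X),\qquad\widehat\eta_b(X)=\sum_{X_1,\dots,X_{k-1}}\prod_s\omega(\sigma^s,\sigma_1^s,\dots,\sigma^s_{k-1})\prod_j\eta_{bj}(X_j).\tag{3}$$

An *RS solution* is a law $\mathcal P$ on admissible messages that (3) reproduces when $d\sim{\rm Poisson}(k\alpha)$, $\gamma\sim\Gamma$ and the $\eta_{bj}\sim\mathcal P$ are independent.

At large $y$ we write $\eta(X)\propto e^{yV(m(X))}$. Let $\mathcal V$ be the set of continuous, even, convex functions on $[-1,1]$ that vanish at $0$. Let $H$ denote entropy, and $h(m)$ the entropy of one spin of mean $m$. The limit of (3), justified in Appendix A, is

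$$V(m)=\frac\gamma2m^2+\sum_{b=1}^d\widehat V_b(m),\qquad\widehat V_b(m)=\max_{\pi:\,m_0=m}\Big[H(\pi)+\sum_{j=1}^{k-1}V_{bj}(m_j)\Big]-h(m)-{\rm const}.\tag{4}$$

Here $\pi$ ranges over laws on non-monochromatic $(\sigma_0,\dots,\sigma_{k-1})$, $m_j$ is the mean of $\sigma_j$, and the constant makes $\widehat V_b(0)=0$. A *limit solution* is a law on $\mathcal V$ reproduced by (4). We never assume that solutions are unique.

Let $\mathbb T$ be the random hypertree grown from a root clause, in which each vertex has ${\rm Poisson}(k\alpha)$ child clauses with $k-1$ new vertices each. Let $q=q(\alpha)$ be the probability that the subtree of a vertex is infinite. By Kolmogorov's extension theorem, a solution equips $\mathbb T$ with messages that satisfy the recursion. Given the tree and couplings above generation $\ell$, the messages of that generation are i.i.d. [12].

On a finite hypertree with potentials $V_i$ at its vertices, an *optimal state* is a law $\pi$ on bicolorings that maximizes

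$$H(\pi)+\sum_iV_i(m_i).\tag{5}$$

On a finite subtree of $\mathbb T$ containing the root, the potential of $i$ is $\gamma_im^2/2$ plus the messages $\widehat V_b$ of its omitted child clauses. Entropy is maximized by gluing branches conditionally independently. So the optimal states of a smaller subtree are exactly the restrictions of those of a larger one. Equation (4) can be used in the same way to eliminate a branch in any direction.

## III. Results

### A. Phase diagram at large $y$

**Theorem 1 (uniform coupling).** *For every $k\ge3$ there is $\gamma_0>0$ with the following property. Let $\gamma_i\equiv\gamma\in(0,\gamma_0]$ and $\alpha=(1+\delta)\alpha_p$, where $\gamma^{1/3}\le\delta\le1/\ln^2(1/\gamma)$. Then $\liminf_N\Delta_N>0$ for all $y\ge y_0(k,\gamma,\alpha)$. In particular, for all $y$ large enough in terms of $k$ and $\gamma$,*

$$\alpha_p\le\alpha_d(y,\gamma)\le\alpha_c(y,\gamma)\le(1+\gamma^{1/3})\alpha_p,$$

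*and therefore*

$$\inf_{y,\gamma}\alpha_d(y,\gamma)=\inf_{y,\gamma}\alpha_c(y,\gamma)=\frac1{k(k-1)}.$$

An arbitrarily small randomization of the couplings removes the restrictions on $\gamma$ and $\delta$.

**Theorem 2 (random couplings).** *Let $k\ge3$ and let $\Gamma$ have a density. For every bicolorable $\alpha>\alpha_p$, we have $\liminf_N\Delta_N>0$ for all $y\ge y_0(k,\Gamma,\alpha)$. In particular, $\alpha_d$ and $\alpha_c$ both tend to $\alpha_p$ as $y\to\infty$.*

### B. An obstruction to replica symmetry

The *core* of $G$ is the 2-core of its vertex–clause incidence graph. The core of $\mathbb T$ is the union of its bi-infinite paths. We use the following terms in both cases.

- A core clause is a *link* if it has two core vertices, and a *junction* if it has more.
- A *chain* is a maximal run of links joined by vertices of core degree two. Its first and last links are its *end links*.
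- A *piece* is a junction or a chain.

Given a limit solution, call a piece of $\mathbb T$ *ordered* if the $m_i$ of its core vertices are nonzero and have the same signs in all optimal states, up to a global flip. Let $\mathcal B$ be the event that the root is a junction or an end link, and that its piece is not ordered. For $\alpha>\alpha_p$ put

$$\chi=\tfrac14(\alpha-\alpha_p)\,q\big(\tfrac{\alpha+\alpha_p}2\big)^2>0.$$

**Proposition 3.** *Let $\alpha>\alpha_p$ be bicolorable and let $\Gamma$ be arbitrary. If $\liminf_N\Delta_N=0$ for infinitely many $y$, then some limit solution has $\alpha\,\mathbb P(\mathcal B)\ge\chi/(2k)$.*

The reason is that two independent samples agree, up to sign, along each ordered piece. They can only decorrelate if the other pieces cut the giant component into small parts, and this takes a number of pieces proportional to $N$.

### C. Order in the limit solutions

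**Proposition 4.** *If $\Gamma$ has a density, every limit solution has $\mathbb P(\mathcal B)=0$.*

**Proposition 5.** *For uniform coupling and $\delta$ as in Theorem 1, $\mathbb P(\mathcal B)=o(\delta^3)$ as $\gamma\to0$, uniformly over $\delta$ and over limit solutions.*

Proposition 4 uses the continuous couplings to exclude ties. In Proposition 5 the geometry plays this role. Near percolation the chains are long and of widely varying length, so the fields that reach a junction have very different magnitudes.

*Proof of the theorems.* All densities close enough to $\alpha_p$ are bicolorable (Appendix A.1). Theorem 2 follows from Propositions 3 and 4 and from (2). Since $q\asymp\delta$ near $\alpha_p$, we have $\chi\asymp\delta^3$. So Theorem 1 follows from Propositions 3 and 5 and from (2). ∎

## IV. Discussion and Perspectives

The decrease of the clustering threshold seen in [1] for two copies can be continued all the way to the appearance of the giant component, and the condensation threshold falls with it. This is a statement about the equilibrium measure. It does not make solutions hard to find: near $\alpha_p$ they are produced by repeatedly removing a clause that contains a vertex of degree one.

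Several questions remain open.

- We expect Theorem 2 to hold for every uniform $\gamma>0$, but for uniform coupling we have proved only Theorem 1.
- The number $y_0$ comes from a compactness argument, and we have no bound on it.
- The proofs use the unbounded degrees of the ensemble, and do not apply to random regular hypergraphs.
- We show that two-point correlations persist, but we do not determine the number of pure states.

## Appendix A: Consequences of replica symmetry

This appendix proves Proposition 3.

### 1. Properties of the hypergraph

For $\alpha>\alpha_p$, w.h.p. $G$ has one component with $(q+o(1))N$ vertices, and all others have $O(\ln N)$ vertices [13]. Also, the expected number of cycles of any fixed length is bounded.

**Lemma A1.** *For $\kappa,\alpha_0>0$ there is $\nu>0$ such that, for $\alpha\le\alpha_0$, w.h.p. every set $A$ of at most $\nu N$ vertices satisfies $\sum_a(|\partial a\cap A|-1)_+\le(1+\kappa)|A|$.*

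*Proof.* Let $|A|=n$ and call the sum $W$. The expected number of clauses meeting $A$ in $j$ vertices is $O(n^jN^{1-j})$. By independence, $\mathbb E(N/n)^W\le e^{Cn}$. Markov's inequality and a union bound give a failure probability of at most $\sum_{n\le\nu N}[e^{C+1}(n/N)^\kappa]^n$. This is $o(1)$ for small $\nu$. ∎

Take $\kappa=1/4$, and $\alpha$ so close to $\alpha_p$ that $q<\nu$. A nonempty set of clauses in one component that covered each of its vertices twice would have $W\ge2(k-1)|A|/k\ge4|A|/3$, which the lemma excludes. So w.h.p. every nonempty set of clauses covers some vertex exactly once. By induction on the clauses, such $\alpha$ are bicolorable.

The *cycle rank* of a graph is its number of edges, minus nodes, plus components. Build $G$ by adding clauses to a hypergraph of density $\alpha'=(\alpha+\alpha_p)/2$. Each added clause with two vertices in the existing giant component raises the cycle rank of the incidence graph. W.h.p. there are at least $(\alpha-\alpha')q(\alpha')^2N-o(N)$ such clauses. So the core of $G$ has cycle rank at least $\chi N$ w.h.p.

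### 2. Local structure of the measure

The next lemma is a version, for our hard constraints, of the cavity argument of [15]. It uses the following result of [14], as stated in [15, Corollary 2.2]. Fix a finite alphabet and an integer $r$. If, for a sequence of measures on $N$ variables, the average total variation distance of pair marginals from the product of one-point marginals tends to zero, then the same holds for $r$-tuples.

**Lemma A2.** *Fix $y$ and a bicolorable $\alpha$, and suppose $\Delta_N\to0$ along a subsequence. Along a further subsequence, there is a random RS solution $\mathcal P$ such that the following holds for every $\ell\ge1$. Condition a fixed $k$-set to be a clause. Its depth-$\ell$ neighborhood, with the marginal of $\mu$ on it, converges in law to $\mathbb T$ cut at generation $\ell$, with weights $\phi_i$ above that generation and i.i.d. messages from $\mathcal P$ on it. The cut tree and its couplings are independent of $\mathcal P$.*

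*Proof.* For a fixed finite set $I$ of vertices, let $G-I$ be obtained by deleting $I$ and all clauses that meet it. Up to isolated vertices, it has the law of $G$ conditioned on $I$ being isolated. This event has probability bounded below. So $G-I$ is bicolorable w.h.p. and two fixed vertices decorrelate in it. By exchangeability and the quoted result, so does any fixed number of vertices.

Reveal the clauses meeting $I$, where $I$ is either fixed or is the set of generations $0,\dots,\ell-1$ found by exploration. Given $I$, they are independent of $G-I$, and w.h.p. they form a forest. We can assign two of its vertices to each revealed clause, with all these pairs disjoint.

Two independent admissible super-spins are all-plus and all-minus, respectively, with probability at least $4^{-y-1}$. So under any product of admissible laws, $e$ revealed clauses are all satisfied with probability at least $4^{-(y+1)e}$. Conditioning on this event amplifies errors by a factor that is bounded in probability.

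Consequently, the marginal of $\mu$ on the forest and on any fixed further vertices is, up to $o(1)$, the following measure: take the product of the $\phi_i$, $i\in I$, and of the marginals in $G-I$, and condition on the revealed clauses. In particular, the further vertices have asymptotically the same marginals in $G$ and in $G-I$.

By compactness and de Finetti's theorem, we may assume that $(\mu_1,\mu_2,\dots)$ converges in law to a sequence that is i.i.d. given a random law $\mathcal P$. By the previous paragraph, the same limit holds in every $G-I$. This gives the stated convergence.

Finally take $I=\{1\}$. In the limit, $\mu_2,\mu_3,\dots$ determine $\mathcal P$, and given them the law of $\mu_1$ is the image of $\mathcal P$ under (3). This conditional law is also $\mathcal P$. So $\mathcal P$ is almost surely an RS solution. ∎

Near the root, the core of $G$ converges jointly to the core of $\mathbb T$. Indeed, the boundary vertices that lie in the giant component of $G-I$ are connected to one another, and w.h.p. the others carry disjoint finite trees. In both objects, core membership near the root is therefore decided by survival to depth $\ell$, up to a probability that vanishes as $\ell\to\infty$.

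### 3. Counting split pieces

We use the familiar principle that a giant component cannot be broken up by few deletions (compare [16]). Set $\kappa=\chi/4$, take $\nu$ from Lemma A1, and choose $L$ with $2^{-L}<\nu$. None of these depends on $y$.

Let ${\rm sgn}\,X$ be the sign of $m(X)$, or $\sigma^1$ if $m(X)=0$. Draw independent samples $\underline X^0,\dots,\underline X^L$ from $\mu$, and give vertex $i$ the label

$$({\rm sgn}\,X_i^0\cdot{\rm sgn}\,X_i^l)_{l=1,\dots,L}.$$

Each label is uniform by spin-flip symmetry. If $\Delta_N\to0$, the labels of two fixed vertices are asymptotically independent. By Chebyshev's inequality, w.h.p. every label is carried by fewer than $\nu N$ vertices.

Call a piece *split* if its core vertices do not all have the same label, and delete the clauses of all split pieces from the core. Each deleted piece lowers the cycle rank by at most $k-1$.

Each remaining component has a single label. If its vertex set is $A$, Lemma A1 bounds its cycle rank by $\kappa|A|+1$. This is at most $2\kappa|A|$ when $|A|\ge1/\kappa$. The smaller components contribute $o(N)$, because short cycles are rare. So the remaining cycle rank is at most $\chi N/2+o(N)$, and at least $(\chi/2-o(1))N/(k-1)$ pieces are split.

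Chains without end links are disjoint cycles, so there are $o(N)$ of them. Chains in $\mathbb T$ are almost surely finite. We can thus pass to the local limit and choose a realization $\mathcal P_y$ of $\mathcal P$ that does at least as well as the average. For this RS solution,

$$\alpha\,\mathbb P(\text{the root is a junction or an end link, and its piece is split})\ge\frac\chi{2k}.\tag{A1}$$

### 4. The limit $y\to\infty$

Let $\xi_j$ be the independent symmetric means of the admissible inputs of a clause, and put $P_\pm=\prod_j(1\pm\xi_j)/2$. If $X$ has $xy$ negative entries, then

$$\widehat\eta(X)=\mathbb E\big[(1-P_+)^{(1-x)y}(1-P_-)^{xy}\big].$$

Condition on the $|\xi_j|$ and put $w_j=(1-|\xi_j|)/2$. For $x=0$ the integrand is at most $(1-\prod w_j)^y$. For $0<x\le1/2$ there are two cases.

- If some $w_j\ge x$, take all $\xi_j\le0$. The integrand is at least $(1-\prod w_j)^yx^{xy}$.
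- Otherwise take $\xi_1\ge0\ge\xi_2$. Then $P_\pm\le x$, and the integrand is at least $(1-x)^y$.

Either choice has conditional probability at least $2^{1-k}$. Let $\widehat V_y$ be $y^{-1}\ln\widehat\eta$ as a function of $m$, interpolated linearly and normalized to vanish at $0$. It is even, it is convex by Hölder's inequality, and at grid points

$$\widehat V_y(1)-\widehat V_y(1-2x)\le-x\ln x-\ln(1-x)+k/y.$$

For an even convex function, this controls the modulus of continuity. So the laws of the functions $V_y$ under $\mathcal P_y$ are tight in the uniform topology. Pass to a convergent subsequence.

Group the terms of (3) by the empirical laws $\pi_\pm$ of $(\sigma_1^s,\dots,\sigma_{k-1}^s)$ among the copies with $\sigma^s=\pm1$. There are polynomially many groups. Each has weight proportional to

$$\exp\Big(y\Big[\sum_\pm\tfrac{1\pm m}2H(\pi_\pm)+\sum_jV_{j,y}(m_j)\Big]+O(\ln y)\Big).$$

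The first sum equals $H(\pi)-h(m)$. Hence uniform convergence of the inputs implies uniform convergence of the output to (4), and the limit law is a limit solution.

Fix $\ell$, and couple the messages of generation $\ell$ so that they converge almost surely. By the same counting, the empirical law of the $y$ copies on the cut tree concentrates near the compact set of optimal states. On an ordered piece, all $L+1$ samples then have the same signs up to a flip, with probability tending to one, and the piece is not split. Letting $y\to\infty$ and then $\ell\to\infty$ in (A1) proves Proposition 3. ∎

## Appendix B: Optimal states and cavity fields

**Lemma B1.** *For inputs in $\mathcal V$, the function $\widehat V$ of (4) belongs to $\mathcal V$ and is Lipschitz.*

*Proof.* Evenness and continuity are clear from the parametrization by $\pi_\pm$. Writing each input as a supremum of affine functions shows that $\widehat V$ is such a supremum too, hence convex.

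Let $\pi_+$ be optimal at $m=1$, and let $w$ be its mass off the all-minus configuration. We may assume $w>0$: if $w=0$, flipping one of the $k-1\ge2$ spins gives another optimizer. For $x<w$, keep this law for $(\sigma_1,\dots,\sigma_{k-1})$, and set $\sigma_0=-1$ with probability $x/w$ whenever they are not all minus. This gives

$$\widehat V(1-2x)-\widehat V(1)\ge w\,h(1-2x/w)-h(1-2x)=O(x).$$

So the slope at $1$ is finite. ∎

All potentials below are therefore convex and Lipschitz.

Consider the law proportional to $e^{\sum u_i\sigma_i}$ on the bicolorings of a finite hypertree. Define the *cavity field* $t_i$ by $m_i=\tanh(u_i+t_i)$. It depends only on the $u_j$ with $j\ne i$. Put $\theta=1/(2^{k-1}-1)\le1/3$ and $\bar u=\min(1,|u_1|)$. We use three elementary facts.

**(F1)** $t_i$ vanishes at $u=0$ and is 1-Lipschitz in each $u_j$. Indeed its derivative is half the difference of two conditional means of $\sigma_j$.

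**(F2)** If only $u_1$ is nonzero, then $\tanh t_i=(-\theta)^d\tanh u_1$ at distance $d\ge1$ from vertex 1. Moreover,
$$\theta\bar u/2\le{\rm artanh}(\theta\tanh|u_1|)\le\bar u/2.$$

**(F3)** In a single clause, $e^{2t_i}=(1-P_+)/(1-P_-)$, where $P_\pm=\prod_{j\ne i}e^{\pm u_j}/(2\cosh u_j)$. So $t_i$ has the sign of $-\sum_{j\ne i}u_j$ and is strictly decreasing in each $u_j$.

**Lemma B2.** *In an optimal state $\pi$, each $V_i$ is differentiable at $m_i$. With $u_i=V_i'(m_i)$, we have $\pi\propto e^{\sum u_i\sigma_i}$ on bicolorings, and $m_i$ maximizes $h(m)+V_i(m)+t_im$.*

*Proof.* Replace each $V_i$ by any supporting line at $m_i$. This lowers (5), with equality at $\pi$. So $\pi$ maximizes the new functional, and is the Gibbs law whose fields are the chosen slopes.

Each spin can be flipped alone in some bicoloring. Hence $\pi$ determines these slopes, which proves differentiability.

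For the last claim, linearize all potentials except $V_i$. At fixed $m_i=m$, the maximum of the resulting functional is $h(m)+V_i(m)+t_im$ plus a constant. ∎

For Lipschitz $V\in\mathcal V$, a *response* of $V$ to a field $t$ is a number $u=V'(m)={\rm artanh}\,m-t$, where $m$ maximizes $h+V+tm$. Responses are nondecreasing in $t$, and change sign with $t$. Let $r(t)$ be the largest response, and let $\zeta(V)=r(0)\ge0$ be the *spontaneous field*.

Every response to $t$ satisfies $|u|\le r(|t|)$. If $t\ne0$, it also satisfies $ut\ge0$ and $|u|\ge\zeta(V)$. By Lemma B2, in an optimal state $u_i$ is a response of $V_i$ to $t_i$.

**Lemma B3.** *Suppose $\zeta(V_1)>0$, and vertex 1 shares a clause with a vertex $j$ whose potential is strictly convex. Then every optimal state has $t_1\ne0$, and hence $|u_1|\ge\zeta(V_1)$.*

*Proof.* Suppose $t_1=0$. Keep the other fields and replace $u_1$ by $\pm\zeta(V_1)$. Both resulting Gibbs laws maximize the functional in which all potentials but $V_1$ are linearized. So both are optimal states, and at both of them $V_j$ equals its supporting line. By strict convexity they have the same $m_j$. But $m_j$ is strictly decreasing in $u_1$, by (F3) applied to the fields entering the shared clause. ∎

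One consequence is that $\widehat V(1)>0$ for every clause message with strictly convex inputs. Otherwise $\widehat V\equiv0$. Placing the potential $m^2$, which has $\zeta>0$, on the receiving vertex would then give it zero cavity field, contradicting Lemma B3.

## Appendix C: Random couplings

**Lemma C1.** *Fix Lipschitz $W_1,\dots,W_k\in\mathcal V$, and consider one clause with potentials $\gamma_jm^2/2+W_j$. For Lebesgue-almost every $(\gamma_1,\dots,\gamma_k)\in(0,\infty)^k$, the set of optimal magnetization vectors is either $\{0\}$, or $\{m,-m\}$ with all $m_j\ne0$.*

*Proof.* Let $Z(u)$ be the partition function of the clause, and $S(m)$ the largest entropy at given means. The map $u\mapsto m$ is a diffeomorphism onto an open set, on which $S(m)=\ln Z(u)-u\cdot m$ is smooth. Take $P_\pm$ as in (F3), but with the product over all $k$ vertices, and let $z=1-P_+-P_-$. Then

$$Z=z\prod_j2\cosh u_j,\qquad z\,m_j=\tanh u_j-(P_+-P_-),\tag{C1}$$

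and $P_+=P_-$ if and only if $\sum u_j=0$.

*Step 1: the moduli are unique.* The maximum of (5) is convex in $(\gamma_j)$, and each optimal state gives the subgradient $(m_j^2/2)$. So for almost all couplings, all optimal states have the same $|m_j|$.

*Step 2: almost surely no optimal state has $u\ne0$ and $\sum u_j=0$.* Such a $u$ has some support $A$, which by (C1) is also the support of $m$. It suffices to treat $u$ in a compact subset of $\{u:{\rm supp}\,u=A,\ \sum u_j=0\}$, a set of dimension $|A|-1$. If $u$ is attained for some couplings, then

$$\gamma_j=\frac{u_j-W_j'(m_j)}{m_j}\qquad(j\in A).\tag{C2}$$

We claim that the right side is Lipschitz on the attained $u$. The argument is in the spirit of Mather's Lipschitz graph theorem [17]. Optimality and the smoothness of $S$ give uniform constants $c,C>0$ such that

$$W_j(m_j+x)\le W_j(m_j)+W_j'(m_j)x+Cx^2\qquad(|x|\le c).$$

If $m_j$ and $m_j+x$ are both attained and $0<x\le c/2$, convexity yields

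$$W_j'(m_j)\le W_j'(m_j+x)\le\frac{W_j(m_j+2x)-W_j(m_j+x)}x\le W_j'(m_j)+4Cx.$$

Since $W_j'$ is bounded, the claim follows. So $(\gamma_j)_{j\in A}$ lies in a Lipschitz image of a subset of $\mathbb R^{|A|-1}$, which is a null set.

*Step 3: the signs are unique.* Exclude the null sets above, and suppose an optimal $m$ is nonzero. Then $P_+\ne P_-$. If $m_j=0$, then $u_j=0$ because the potential is even, and this contradicts (C1). So all $m_j\ne0$.

Any other optimal state has $m_j'=e_jm_j$ with $e_j=\pm1$, hence $u_j'=e_ju_j$. Equal values of (5) give $S(m')=S(m)$, so $Z'=Z$ and $z'=z$. Now (C1) gives $P_+'-P_-'=e_j(P_+-P_-)$ for every $j$. So all the $e_j$ are equal. ∎

*Proof of Proposition 4.* Take any clause $a$ of $\mathbb T$, cut the tree below it, and eliminate all other clauses using (4). The resulting $W_j$ are independent of the couplings on $\partial a$. By Lemma C1, almost surely every clause is of one of the two kinds in that lemma. Clauses sharing a vertex are of the same kind, so all clauses of $\mathbb T$ are.

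Call a child clause *pendant* if all its children are leaves. Pendant messages are i.i.d. with $\widehat V(1)>0$, and their number at a vertex is Poisson. So, with positive probability, the pendant messages at a vertex sum to more than $\ln2$ at $m=1$. At such a vertex $m=1$ does better than $m=0$, so $m_i\ne0$ in every optimal state.

These events are independent within a generation, and the generation sizes diverge when $\mathbb T$ is infinite. So an infinite $\mathbb T$ almost surely contains such a vertex. All its clauses are then of the second kind, and all its pieces are ordered. ∎

## Appendix D: Uniform coupling

This appendix proves Proposition 5. The strategy is to show that one field dominates all others, as in strongly disordered spin glasses [18]. Implied constants depend only on $k$, and every $o(1)$ is uniform as stated in the proposition.

### 1. Propagation of fields

Put $\epsilon=\theta/100$ and

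$$\rho_\lambda(V)=\sup\{x\ge0:r(\lambda x)\ge x\},\qquad\rho=\rho_{1/\epsilon}.$$

The quantity $\rho_\lambda$ is nondecreasing in $\lambda$, and $\zeta\le\rho_\lambda$. A response $u$ to a field with $|t|\le\lambda|u|$ satisfies $|u|\le\rho_\lambda$. Hence every response satisfies

$$|u|\le\rho+\epsilon|t|.$$

The *bare* potential $\gamma m^2/2$ has $u=\gamma\tanh(u+t)$, so its responses satisfy $|u|\le2\gamma|t|$.

Call a vertex *infinite* if its subtree is. The *step* at an infinite vertex $o$ consists of its child clauses and the finite subtrees of its children. The infinite children carry their messages as potentials. The other $n$ vertices, including $o$, are bare. The step is *small* if $2\gamma n\le\epsilon^2$. Likewise, a core clause is *small* if the finite branches hanging from it have $n$ vertices in all, with $2\gamma n\le\epsilon^2$.

We say that $V$ *dominates* $V'$ if $\zeta(V)>0$ and $\rho(V')\le\epsilon\min(1,\zeta(V))$.

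**Lemma D1.**

*(a) If a small step has a single infinite child 1, then for $\lambda\le1/\epsilon$,*
$$\rho_\lambda(V_o)\le\tfrac23\min\{1,\rho_{3\lambda/4+4\gamma n}(V_1)\}.$$

*(b) Suppose a small step has a single infinite child 1, or has two and $V_1$ dominates $V_2$. Then $\zeta(V_o)\ge\frac\theta4\min\{1,\zeta(V_1)\}$.*

*(c) A small root junction with three core vertices is ordered if one of the three messages dominates the other two.*

*(d) In a small link with core vertices 1 and 2, every optimal state has $m_1=m_2=0$ or $m_1m_2<0$.*

*Proof.* In (a) and (b), add $tm_o$ to (5), with $t\ge0$. In (c), work on the clause and its finite branches, with $t=0$. Consider an optimal state, with fields $u_i$ not including $t$, and let $Y=\sum_{i\ne1}|u_i|$.

By (F1) and (F2), each vertex $i\ne1$ responds to a field of modulus at most $t+\bar u+Y$. Let $x$ be the sum of $\rho(V_j)$ over the inputs $j\ne1$ that are not bare. Let $e$ be $2\gamma n$ plus $\epsilon$ for each such input. Summing the response bounds gives $Y\le x+e(t+\bar u+Y)$, so

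$$Y\le2x+2e(t+\bar u).\tag{D1}$$

In (a) and (b), the responses of $V_o$ to $t$ are the values of $u=u_o+t_o$ in optimal states. By (F1) and (F2),

$$\theta\bar u/2-Y\le|u|\le\bar u/2+Y.\tag{D2}$$

(a) Here $x=0$ and $e\lambda\le\epsilon$. Let $u>0$ be a response to some $t\le\lambda u$. Then (D1) and (D2) give $u\le\bar u/2+2\epsilon u+2e\bar u$, so $u\le\frac23\bar u$. Further,
$$|t_1|\le t+Y\le(3\lambda/4+2e)|u_1|.$$
Hence $|u_1|\le\rho_{3\lambda/4+4\gamma n}(V_1)$, which proves (a).

(b) We may assume $\zeta(V_1)>0$. Take $t=0$. Lemma B3 gives $|u_1|\ge\zeta(V_1)$. So $x\le\epsilon\bar u$ and $e\le2\epsilon$, and therefore $Y\le6\epsilon\bar u$. By (D2), $\zeta(V_o)\ge|u|\ge\theta\bar u/4$.

(c) Let $V_1$ be the dominating message. In the same way, $Y\le10\epsilon\bar u<|u_1|$. By (F1), the fields entering the clause from its other vertices have total modulus at most $Y$. By (F3), $t_2$ and $t_3$ have the sign opposite to $u_1$, and so do $m_2$ and $m_3$. Finally, $m_1$ has the sign of $u_1$.

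(d) Eliminate the rest of the tree into the potentials of 1 and 2. These are even and strictly convex, so $u_j$ and $m_j$ have the same sign and vanish together. Suppose $|u_1|\ge|u_2|$ and $u_1\ne0$. The bare fields have total modulus $Y'\le\epsilon^2(2|u_1|+Y')$, so $Y'<|u_1|$. By (F3), $t_2$ has the sign opposite to $u_1$, and so does $m_2$. ∎

### 2. Effect of pendant clauses

A message can have $\rho$ much larger than $\zeta$, because it may hide a metastable state that a weak field would activate. Pendant clauses make such states stable. Let $\widehat V_*$ be the message of a pendant clause.

**Lemma D2.** *Let $k\gamma\le1/3$. If $0\le x<\rho_{B\gamma}(V)\le1$ and $D\ge16B/\theta^2$, then $\zeta(V+D\widehat V_*)>x$.*

*Proof.* Fix $m\in(0,1)$ and an optimizer in (4) for $\widehat V_*(m)$. Linearize the potentials of the leaves as in Lemma B2. The conditional laws $\pi_\pm$ are then Gibbs laws with fields $u_j=\gamma m_j$, and the cavity field $t_0$ that these fields produce is a subgradient of $\widehat V_*$ at $m$.

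At zero fields we would have $m_j=-\theta m$. Conditional means are 1-Lipschitz in each field, so $|m_j+\theta m|\le k\gamma\max_l|m_l|$. It follows that $m_j\le-\theta m/2$ for every leaf. By (F3) and (F2), $t_0\ge\gamma\theta^2m/4$. So, with $\lambda=B\gamma$, the function $W=D\widehat V_*$ satisfies $W'(m)\ge4\lambda m$ almost everywhere on $[0,1]$.

Choose $x'\in(x,1]$ with $r(\lambda x')\ge x'$. Then $h+V+\lambda x'm$ has a maximizer $m^*\ge\tanh x'\ge x'/2$. For $0\le m\le m^*$,

$$W(m^*)-W(m)\ge2\lambda(m^{*2}-m^2)\ge\lambda x'(m^*-m)\ge(h+V)(m)-(h+V)(m^*).$$

So the largest maximizer of $h+V+W$ is at least $m^*$, and $\zeta(V+W)\ge x'$. ∎

### 3. Typical messages near percolation

Write $\mathbb P^\infty$ for the law of a subtree and its messages, conditioned to be infinite. Let $p_j$ be the $\mathbb P^\infty$-probability that the top vertex has $j$ infinite children. We have $q\asymp\delta$, $\sum_jjp_j=1+\delta$ and $\sum_{j\ge3}jp_j=O(\delta^2)$. Hence

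$$p_1=1-\delta+O(\delta^2),\qquad p_2=\delta+O(\delta^2).$$

Given the step, the subtrees of the infinite children, with their messages, are i.i.d. with law $\mathbb P^\infty$.

A subtree conditioned to be finite is a Poisson hypertree with mean offspring $p_1<1$. Its size has mean $O(1/\delta)$. By comparison with the critical tree, its size exceeds $z$ with probability $O(z^{-1/2})$. Given $j\le2$, the number $n$ of bare vertices is a sum of at most $2k$ such sizes. Therefore

$$\mathbb E\,n^{1/4}=O(1),\qquad\mathbb P(\text{not small})=O(\gamma/\delta)=O(\delta^2).\tag{D3}$$

The same bounds hold for the root clause, given its core vertices. Call a step *plain* if it is small and has one infinite child. This has probability $1-O(\delta)$.

**Lemma D3.** *For every fixed $K\ge1$, $\ \sup_{x\ge0}\mathbb P^\infty(\rho>x,\ \zeta\le Kx)=o(1)$.*

*Proof.* Let $F(x)=\mathbb P^\infty(\rho>x)$. Lemma D1(a) with $\lambda=1/\epsilon$ gives

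$$F(x)\le F(3x/2)+O(\delta),\qquad F(2/3)=O(\delta).\tag{D4}$$

Fix $\beta>0$. The constants $B,D_0,D_1,R'$ below depend only on $\beta$ and $k$.

*Step 1: lowering $\lambda$.* Take $R=O(\ln(1/\gamma))$ with $(3/4)^R/\epsilon\le\gamma$. Since $R\delta=o(1)$, the first $R$ steps are plain with probability $1-o(1)$. Iterating Lemma D1(a) bounds $\rho$ at the top by $\rho_{\lambda_R}$ at depth $R$, where

$$\lambda_R\le\gamma+4\gamma\sum_{j=1}^R(3/4)^{R-j}n_j.$$

By (D3), the moment of order $1/4$ of the sum is bounded. So for a suitable $B$, we have $\lambda_R\le B\gamma$ except with probability $\beta$. Thus

$$F(x)\le\mathbb P^\infty(\rho_{B\gamma}>x)+\beta+o(1).$$

*Step 2: adding pendant clauses.* Write $V=V^\circ+D\widehat V_*$, where $D$ counts the pendant clauses of the top vertex. Under $\mathbb P^\infty$, $D$ is Poisson with mean $k\alpha e^{-k(k-1)\alpha}\asymp1$, and is independent of $V^\circ$.

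Choose $D_0$ with $\mathbb P(D>D_0)\le\beta$, and put $D_1=D_0+\lceil16B/\theta^2\rceil$. Suppose $D\le D_0$ and $x<\rho_{B\gamma}(V)\le1$. Lemma D2 then gives $\zeta(V^\circ+D'\widehat V_*)>x$ for every $D'\ge D_1$. By (D4), $\rho_{B\gamma}\le1$ with probability $1-o(1)$. Hence

$$\mathbb P^\infty(\zeta>x\mid D\ge D_1)\ge F(x)-2\beta-o(1).$$

*Step 3: removing the conditioning.* Descend along plain steps to the first vertex with $D\ge D_1$. For a suitable $R'$, it is reached within $R'$ steps with probability at least $1-\beta-o(1)$. Given the steps above it, its message has law $\mathbb P^\infty(\cdot\mid D\ge D_1)$. With $c=(\theta/4)^{R'}$, Lemma D1(b) gives, for $x<1$,

$$\mathbb P^\infty(\zeta>cx)\ge F(x)-3\beta-o(1).$$

For $x\ge1$ this holds by (D4).

Replace $x$ by $Kx/c$, and apply (D4) a bounded number of times. We obtain $\mathbb P^\infty(\zeta>Kx)\ge F(x)-3\beta-o(1)$, uniformly in $x\ge0$. The event $\zeta>Kx$ implies $\rho>x$, and $\beta$ is arbitrary, so the lemma follows. ∎

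Let $V,V'$ be independent with law $\mathbb P^\infty$. Apply Lemma D3 with $x=\rho(V')/2$ and $K=2/\epsilon$, and recall that $\zeta\le\rho\le1$ with probability $1-o(1)$. This gives

$$\mathbb P\big(\rho(V)>0,\ \rho(V)\ge\rho(V'),\ V\text{ does not dominate }V'\big)=o(1).\tag{D5}$$

**Lemma D4.** *Let $\psi=\mathbb P^\infty(\zeta>0)$, and let $\psi'$ be the probability that one of $V,V'$ dominates the other. Then $\psi\to1$ and $\psi'\to1$.*

*Proof.* With positive probability $D\widehat V_*(1)>\ln2$, and then $\zeta>0$. So $\psi>0$.

Lemma D1(b) and (D3) give $\psi\ge(p_1-O(\delta^2))\psi+(p_2-O(\delta^2))\psi'$. That is,

$$\psi'\le(1+O(\delta))\psi.\tag{D6}$$

A message with $\zeta>0$ dominates any message with $\rho=0$. By Lemma D3 at $x=0$, it follows that $\psi'\ge2\psi(1-\psi-o(1))$. Inserting this in (D6) and dividing by $\psi$ gives $\psi\ge1/2-o(1)$.

By (D5), we also have $\psi'\ge1-(1-\psi)^2-o(1)$. With (D6), this gives $\psi(1-\psi)=o(1)$. So $\psi\to1$, and then $\psi'\to1$. ∎

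### 4. Proof of Proposition 5

The root has four or more core vertices with probability $O(\delta^4)$.

It has exactly three with probability $O(\delta^3)$. Given this, with probability $1-o(1)$ it is small and the message with the largest $\rho$ dominates the other two, by (D3), (D5) and Lemma D4. It is then ordered by Lemma D1(c).

The root is an end link when exactly two of its vertices are infinite, and one of them has at least two infinite children. By a union bound, we may fix these vertices to be 1 and 2, with vertex 1 branching. This event has probability $O(\delta^3)$, and we condition on it.

With probability $1-o(1)$, the step at vertex 1 is small and has exactly two infinite children, one of whose messages dominates the other. Then $\zeta(V_1)>0$ by Lemma D1(b). By Lemma B3, $m_1\ne0$ in every optimal state.

The chain continues below vertex 2 and has expected length $O(1/\delta)$. By (D3), all its links are small with probability $1-O(\delta)$. Lemma D1(d) then shows that the magnetizations along the chain are nonzero and alternate in sign, so the chain is ordered.

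Adding the three cases gives $\mathbb P(\mathcal B)=o(\delta^3)$. ∎
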